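# No-Regret Learning in Convex Games by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Gordon, Greenwald, Marks and Zinkevich turns a no-external-regret learner over a set Φ of transformations into a no-Φ-regret learner over actions. Its regret calculation takes one line. The difficulty lies in showing that the learner always has an action to play. The original proof delegates this step to Brouwer's fixed point theorem, and the theorem in turn implies Brouwer's. Later routes that avoid Brouwer's theorem prove a different guarantee, in which the learner plays distributions. In this paper, we give a one-page proof of the original theorem that cites no fixed point theorem or combinatorial substitute. We write down a homogeneous linear system with one more unknown than equations, and show that the largest entry of any nonzero solution marks an approximate fixed point. The proof needs no triangulation, path following, induction on dimension, smoothing or integration.

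## 1 Introduction

We would like a short and complete explanation of why an agent can learn to have no Φ-regret. The agent repeatedly chooses an action from a convex set and pays a linear loss. Afterward, it asks whether some transformation $\phi\in\Phi$, applied to all of its actions, would have lowered its total loss. Guarantees of this kind connect learning to equilibrium in convex games.

Gordon, Greenwald, Marks and Zinkevich [1, Theorem 1] (see also [2]) obtain such a guarantee through a reduction, related to earlier constructions of Blum and Mansour [3] and Stoltz and Lugosi [4]. A subroutine proposes a transformation, and the agent plays a fixed point of it. The agent's Φ-regret then equals the subroutine's external regret.

What is there to simplify? The equality of regrets is immediate, and we keep it. But the transformations can be arbitrary continuous maps, so the existence of the action is the whole of Brouwer's theorem. By an observation of Hazan and Kale [5], no other deterministic algorithm escapes this step (Sec. 4). Citing Brouwer's theorem therefore leaves out all of the difficulty, and a simpler complete proof has to simplify that part.

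One can instead change the problem. Zhang, Anagnostides, Farina and Sandholm [6] let the agent output a distribution, which only has to be fixed in expectation. Farina and Perdomo [7] reach the same kind of guarantee through multicalibration. These arguments bound regret averaged over the agent's distributions. For nonlinear Φ, they do not give the deterministic guarantee of [1].

We prove that guarantee from first principles (Sec. 3). Apart from compactness and nearest-point projection, the only outside fact we use is that a homogeneous linear system with more unknowns than equations has a nonzero solution. The method adapts Huang's proof of the sensitivity conjecture [8]. We compare it with earlier proofs in Sec. 4.1, and trace its ingredients in Sec. 5.

## 2 Online convex programming

An **online convex program** is specified by a nonempty compact convex feasible region $A\subset\mathbb R^d$ and a bounded set $L\subset\mathbb R^d$ of loss vectors. On round $t$, the learner picks $a_t\in A$ knowing only $l_1,\dots,l_{t-1}$. It then sees $l_t\in L$ and is charged $l_t\cdot a_t$.

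For a set Φ of maps from $A$ to itself, the **Φ-regret** after $T$ rounds is

$$\rho_T^\Phi=\sup_{\phi\in\Phi}\sum_{t=1}^T l_t\cdot\bigl(a_t-\phi(a_t)\bigr).$$

An algorithm has **no Φ-regret** if a single $o(T)$ function bounds $\rho_T^\Phi$ for all loss sequences. **External regret** is the case in which Φ consists of the constant maps.

As in [1], we consider sets $\Phi=\{\phi_C\mid C\in\mathcal C\}$ of the form

$$\phi_C(a)=CB(a). \tag{1}$$

The **feature function** $B:A\to\mathbb R^p$ is continuous, and $\mathcal C$ is a compact convex set of $d\times p$ matrices, each mapping $B(A)$ into $A$. The dot product of matrices is $X\cdot Y=\operatorname{tr}(X^{\mathrm T}Y)$.

## 3 Algorithm

Let $\mathcal A'$ be a learner with feasible region $\mathcal C$ and loss set $\{lB(a)^{\mathrm T}\mid l\in L,\ a\in A\}$, whose external regret is at most $f(T)$. On round $t$, the algorithm $\mathcal A$ of [1] does the following.

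1. Get $C_t$ from $\mathcal A'$.
2. Play any $a_t\in A$ with $\phi_{C_t}(a_t)=a_t$.
3. Observe $l_t$, and give $\mathcal A'$ the loss $m_t=l_tB(a_t)^{\mathrm T}$.

We show that the required action exists, and then bound the regret.

### 3.1 Finding an action

Let $\phi:A\to A$ be continuous. After translating and rescaling, we may assume $A\subset[0,1]^d$. Let $P(x)$ be the point of $A$ nearest to $x$,¹ and define the continuous map

$$F(x)=\phi(P(x))-x,\qquad x\in[0,1]^d.$$

A zero of $F$ lies in $A$, where $P$ is the identity, so it is a fixed point of $\phi$. Also, $F$ points into the cube:

$$F_i(x)\ge0\ \text{ if }x_i=0,\qquad F_i(x)\le0\ \text{ if }x_i=1. \tag{2}$$

**An operator.** For $z\in\mathbb R^d$, define a linear operator on functions $u:\mathbb Z^d\to\mathbb R$ by

$$(D_zu)(v)=\sum_{i:\,z_i\ne0}(-1)^{v_1+\dots+v_{i-1}}\,|z_i|\;u\bigl(v+(-1)^{v_i}\operatorname{sgn}(z_i)\,e_i\bigr),$$

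where $e_i$ is the $i$th unit vector. Call the move from $v$ in the $i$th term **step $i$**, and call the factor $(-1)^{v_1+\dots+v_{i-1}}$ **sign $i$**. We claim that

$$D_zD_zu=\|z\|_2^2\,u. \tag{3}$$

To see this, expand $(D_zD_zu)(v)$ as a sum over pairs $(i,j)$. Step $i$ changes only $v_i$, and flips its parity. So it preserves sign $i$, and taking it twice returns to $v$. The $(i,i)$ term is therefore $z_i^2u(v)$. For $i<j$, steps $i$ and $j$ lead to the same point in either order. But step $i$ flips sign $j$, while step $j$ preserves sign $i$, so the $(i,j)$ and $(j,i)$ terms cancel.

If $|u|\le1$ everywhere, we also have

$$\bigl|(D_zu)(v)-(D_{z'}u)(v)\bigr|\le\|z-z'\|_1. \tag{4}$$

Indeed, the $i$th term, as a function of $z_i$, is linear on each of $(-\infty,0]$ and $[0,\infty)$, with slopes in $[-1,1]$.

**A linear system.** Let $N$ be a positive even integer, and let $V=\{0,\dots,N\}^d$. Call a point even or odd according to the sum of its coordinates. Since

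$$\sum_{v\in V}(-1)^{v_1+\dots+v_d}=(1-1+\dots+1)^d=1,$$

$V$ has one more even point than odd points. Take an unknown $u(v)$ for each even $v\in V$, set $u=0$ on the rest of $\mathbb Z^d$, and require

$$(D_{F(w/N)}u)(w)=0\qquad\text{for every odd }w\in V. \tag{5}$$

There are more unknowns than equations, so there is a nonzero solution. Divide it by an entry of largest absolute value. Then $|u|\le1$ everywhere, and $u(v)=1$ at some even $v\in V$.

**The largest entry.** Fix this $v$, and put $z=F(v/N)$. Every step of $D_z$ from $v$ ends at an odd point $w$ of $V$. This needs checking only when $v_i\in\{0,N\}$. In that case $v_i$ is even, so step $i$ moves in the direction of $z_i$, which is inward by Eq. 2.

Let $\delta_N$ be the maximum of $\|F(x)-F(y)\|_1$ over points of the cube with $\|x-y\|_2\le1/N$. At each such $w$, Eqs. 4 and 5 give

$$|(D_zu)(w)|\le\|z-F(w/N)\|_1\le\delta_N.$$

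Now $(D_zD_zu)(v)$ is a combination of these values with coefficients $\pm|z_i|$. So, by Eq. 3,

$$\|z\|_2^2=(D_zD_zu)(v)\le\|z\|_1\,\delta_N\le\sqrt d\,\|z\|_2\,\delta_N,$$

which means that

$$\|F(v/N)\|_2\le\sqrt d\,\delta_N. \tag{6}$$

Uniform continuity gives $\delta_N\to0$ as $N\to\infty$. Hence the minimum of $\|F\|_2$ on the compact cube is zero, and $\phi$ has a fixed point.

> ¹ A nearest point exists by compactness, and convexity gives $(x-P(x))\cdot(a-P(x))\le0$ for all $a\in A$. Taking $a=P(y)$ and adding the inequality with $x$ and $y$ exchanged gives $\|P(x)-P(y)\|_2^2\le(x-y)\cdot(P(x)-P(y))$. So the nearest point is unique, and $P$ is 1-Lipschitz.

### 3.2 Bounding the regret

By Sec. 3.1, $\mathcal A$ has an action on every round. The remaining calculation is the one in [1]. Since $a_t=C_tB(a_t)$, every $C\in\mathcal C$ satisfies

$$l_t\cdot\bigl(a_t-\phi_C(a_t)\bigr)=l_t\cdot(C_t-C)B(a_t)=m_t\cdot(C_t-C). \tag{7}$$

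Summing over $t$ and taking the supremum over $C$ completes the proof of the main theorem of [1].

**Theorem 1** *Let $A$ be nonempty, compact and convex, let $L$ be bounded, and let Φ have the form of Eq. 1. Then $\mathcal A$ is well defined. Whichever fixed points it chooses, its Φ-regret equals the external regret of $\mathcal A'$, on every loss sequence and at every horizon. In particular, if $\mathcal A'$ has no external regret, then $\mathcal A$ has no Φ-regret, with the same bound $f(T)$.*

The proof also suggests a **grid** variant of $\mathcal A$, which takes no limits. Suppose $A\subset[0,1]^d$. On round $t$, the variant finds a nonzero solution of Eq. 5 for $\phi=\phi_{C_t}$ and $N=2t$, by Gaussian elimination. It picks a point $v$ that maximizes $|u(v)|$, and plays $a_t=P(v/N)$. The feedback $m_t$ is defined as before. (The proof of the following is in Appendix A.)

**Corollary 2** *In the setting of Theorem 1, with $A\subset[0,1]^d$, the grid variant has no Φ-regret provided that $\mathcal A'$ has no external regret.*

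## 4 Fixed Points and Regret

Nearly all of Sec. 3 went into finding the action. Eq. 1 does nothing to make that task easier, since any continuous $\phi:A\to A$ has this form, with $B=\phi$ and $\mathcal C=\{I\}$. The subroutine then has only one choice, and hence zero regret. So Theorem 1 supplies a deterministic algorithm with no $\{\phi\}$-regret. The next observation is due to Hazan and Kale [5], and we include its proof in Appendix B.

**Proposition 3** *Let $\phi:A\to A$ be continuous, and let $L$ be the unit ball. If some deterministic algorithm has no $\{\phi\}$-regret, then $\phi$ has a fixed point.*

Thus every complete proof of Theorem 1 also proves Brouwer's theorem, even if it replaces $\mathcal A$ by a different deterministic algorithm.

### 4.1 Comparisons between proofs

The earlier complete proofs known to us consist of Eq. 7 together with a proof of Brouwer's theorem. Like ours, they pass from a standard domain to $A$, and they use compactness. The table lists what the elementary ones need beyond these shared steps.

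| Route to the action | Remaining work |
|---|---|
| Sperner's lemma [9] and its cubical forms [10, 11] | Construct fine triangulations, establish how simplices meet in the interior and on the boundary, label the vertices, and count parities by induction on dimension. |
| Hex [12] | Triangulate the grid, establish the pivot rule, follow a path to a winning chain, and convert the chain to an approximate fixed point. |
| The no-bullying lemma [13] | Classify the neighbors of a candidate in three lemmas, follow a path, exclude cycles, and bound the diameter of the final set. |
| Volume polynomials [14, 15] | Smooth the map, construct a retraction, show that small perturbations of the identity are diffeomorphisms with the right image, and change variables in an integral. |
| Jacobian identities [16] | Smooth the map, prove a differential identity for cofactors, integrate by parts, and rule out a retraction. |
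| Sec. 3.1 | Check Eqs. 3 and 4, count the unknowns, and evaluate at the largest entry. |

The saving has two sources. Counting unknowns settles existence in all dimensions at once, so there is no incidence structure to build and no search to analyze. And Eq. 4 compares only values of $F$ at adjacent grid points, so a continuous map can be used directly, without smoothing or labels.

For example, take $d=1$. Eq. 5 at an odd point $w$ says that $u(w-1)=0$ if $F(w/N)>0$, and that $u(w+1)=0$ if $F(w/N)<0$. An unknown can therefore be nonzero only if $F$ does not point away from it at either neighbor. Counting shows that some unknown survives, and we recover the intermediate value theorem. Eq. 3 lets the same count work for every $d$.

## 5 Discussion

We have proved the reduction of [1] with its original algorithm, hypotheses and bound, by locating the learner's action in a null vector. The simplification concerns the complete proof. A reader who takes Brouwer's theorem for granted needs only Eq. 7, and we do not improve on that line. We also make no claim of efficiency: Eq. 5 has about $(N+1)^d/2$ equations, and deterministic Φ-regret minimization is PPAD-hard in general [6].

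The closest earlier argument in technique is Huang's [8]. It combines a signed hypercube matrix whose square is scalar, a dimension count, and the largest entry of the resulting vector. Karasev [17] gives the weighted form of that matrix and explains it through exterior algebra. For fixed $z$, our $D_z$ is, up to signs, a direct sum of such matrices, so Eq. 3 is a known identity. The signs are those of staggered lattice fermions [18]. The two ways of pairing adjacent integers, with a null vector where they meet, occur in the Su–Schrieffer–Heeger chain [19].

The underlying principle is also old. Atiyah [20] uses a nowhere-zero vector field to exchange even and odd differential forms, which forces the Euler characteristic to vanish. Witten [21] localizes the null vectors of a deformed operator near the critical points of a function. Forman [22] treats discrete vector fields as pairings of cells of adjacent dimensions. In that language, the points of $V$ are the cells of a subdivided cube, and our extra unknown is its Euler characteristic. The conclusion that Eq. 2 forces a zero is the Poincaré–Miranda theorem (see [11]).

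Our contribution is the finite system in Eq. 5, in which the signs of $F$ select the pairing at each point, together with the estimate in Eq. 6. We know of no earlier proof of Theorem 1, or of Brouwer's theorem, by this construction.

## A Proof of Corollary 2

Let $G$ bound $\|l\|_2$ on $L$, and let $K$ bound the operator norms of the matrices in $\mathcal C$. Let $\omega(r)$ be the maximum of $\|B(a)-B(a')\|_2$ over $a,a'\in A$ with $\|a-a'\|_2\le r$. Put

$$\epsilon_t=\frac1{2t}+K\,\omega\Bigl(\frac1{2t}\Bigr),$$

which tends to zero because $B$ is uniformly continuous.

Consider round $t$, and write $\phi=\phi_{C_t}$, $N=2t$ and $x=v/N$. Since $P$ is 1-Lipschitz, $\delta_N\le\sqrt d\,\epsilon_t$. Since $P$ also fixes $\phi(a_t)$, Eq. 6 gives

$$\|a_t-\phi(a_t)\|_2=\|P(x)-P(\phi(a_t))\|_2\le\|x-\phi(a_t)\|_2=\|F(x)\|_2\le d\,\epsilon_t.$$

So, in place of Eq. 7, every $C\in\mathcal C$ satisfies

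$$l_t\cdot\bigl(a_t-\phi_C(a_t)\bigr)\le m_t\cdot(C_t-C)+Gd\,\epsilon_t.$$

Summing gives $\rho_T^\Phi\le f(T)+Gd\sum_{t=1}^T\epsilon_t$, which is $o(T)$. □

## B Proof of Proposition 3

Suppose $\phi$ has no fixed point. By compactness, there is a $c>0$ with $\|a-\phi(a)\|_2\ge c$ for all $a\in A$. The action $a_t$ is determined by $l_1,\dots,l_{t-1}$, so we may define a loss sequence recursively by

$$l_t=\frac{a_t-\phi(a_t)}{\|a_t-\phi(a_t)\|_2}.$$

On this sequence the regret is $\sum_{t=1}^T\|a_t-\phi(a_t)\|_2\ge cT$, which contradicts the no-regret guarantee. □
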